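# Optimal Uncoordinated Frequency Hopping against Jammers with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms for uncoordinated frequency hopping let a receiver compete with its best fixed channels for a given transmitter. They do not make the link efficient, since the transmitter may rarely use those channels. We study the regret of the link itself. Both devices learn, each uses $k$ of $n$ channels per slot, they share no secret, and the jammer observes everything they do. Let $\rho=n/k$, let control packets carry $B$ bits, and let the jammer have $S$ bits of memory. With $N=1+S/(B+\log\rho)$, we prove that the minimax regret over $T\ge\rho^2N$ slots is
$$\Theta\big(\sqrt{knT}+\rho N+\rho^2\min\{N,k\}\big).$$
For $k=1$ we determine it for every horizon. A jammer that recalls only the last $m$ slots is much weaker: its recall costs $\tilde\Theta(km)$ at long horizons. On stochastic channels, the minimax protocol has logarithmic regret plus $O(S/B)$, and such a term is unavoidable. Finally, a transmitter that senses its own channels needs no feedback link, and sensing removes the $\rho^2$ term. No computational assumption is used.

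**Index Terms:** Uncoordinated frequency hopping, jamming, semi-bandits, shared randomness, bounded memory.

## I. Introduction

Frequency hopping protects a link if the two devices share a hopping sequence that the jammer cannot predict. Agreeing on that sequence requires a working link. Uncoordinated frequency hopping (UFH) breaks this circle by letting the devices hop independently and meet by chance [2], at a large loss of throughput.

Zhou and Jiang [1], following [3], use online learning to reduce this loss in unknown environments. Their receiver competes with the best fixed set of receiving channels, while the transmitter is part of the environment. This benchmark can be poor. If the transmitter hops uniformly over $k$ of $n$ channels, no receiver gets more than $k^2/n$ packets per slot on average, although the best $k$ channels might carry $k$. Letting both devices minimize their own regret does not settle the matter, because two devices that sit together on a bad channel both have zero regret.

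We therefore ask how close the *pair* can come to the throughput of the best $k$ channels. Learning against a jammer requires random actions, while communication requires equal actions. Any common randomness must be created over the jammed channels, in view of the jammer. The answer depends on how much the jammer can remember. Our contributions are as follows.

*1)* We determine the minimax regret against jammers with $S$ bits of memory, up to universal constants. With one channel per device it is
$$\Theta\Big(\min\Big\{T,\ \sqrt{nT}+n^2+\frac{nS}{B+\log n}\Big\}\Big).$$
The three summands pay for learning the channels, finding the other device, and outgrowing the jammer's memory.

*2)* For the $m$-memory-bounded jammer considered in [1], we show that short keys can be used to obtain longer ones cheaply. Such a jammer does about $n/k$ times less damage through its memory than one that may choose what to store in the same space.

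*3)* We identify the cost of robustness on stochastic channels. A single learner can be optimal in the stochastic and adversarial regimes at once [9]. An uncoordinated pair cannot be, once the jammer's memory is a power of $T$.

*4)* We treat links with no feedback channel, as in [1]. If the transmitter senses the channels it uses, our bounds match within a factor $O(\log(n/k))$.

Section II discusses earlier work and Section III gives the model. Section IV describes the protocol. Sections V and VI state and prove the results. Section VII addresses computation, and Section VIII concludes.

## II. Related Works

Strasser et al. [2] introduced UFH for cryptographic key establishment. Bandit versions appear in [1], [3], [4]. Both devices learn in [4], where the guarantees are built from their individual regrets. Device discovery under jamming is studied in [5], and hopping against a scanning adversary in [6]. To our knowledge, no earlier work determines the regret of the pair as a function of the jammer's memory.

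With unlimited secret shared randomness, the pair acts as one semi-bandit learner. Its minimax regret is then $\Theta(\sqrt{knT})$ [7], [8], and Zimmert, Luo and Wei [9] attain this together with logarithmic stochastic regret. We use their algorithm as a subroutine.

The closest learning results concern players who must *avoid* each other without shared randomness. Bubeck et al. [10] obtain $\tilde O(\sqrt T)$ regret with collision information, using a short communicated seed. Gan [11] removes the collision information by teaching the other players an index into a public table. These upper bounds are for oblivious adversaries, against which a communicated seed stays secret. Here it is overheard.

Hiding correlation from a limited observer is studied in repeated games [12], [13] and in bounded-storage cryptography [14]. We borrow several tools. Lemma 6 is the sampling argument of Ahlswede [15] and Newman [16]. Lemma 10 is the two-source extractor of Chor and Goldreich [17], applied to small-space sources as in [18]. Lemma 8 rests on the rectangle property of communication protocols. The reinforced handshake, the key-doubling scheme and the memory-dependent lower bounds are the new ingredients.

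## III. Problem Formulation

### A. System Model

There are $n$ channels and $T$ synchronized slots. Let $1\le k\le n/2$ and $\rho=n/k$. Channel $f$ is *open* in slot $t$ if $g_t(f)=1$ and *closed* if $g_t(f)=0$. We write $g_t(K)=\sum_{f\in K}g_t(f)$.

In each slot the transmitter sends on at most $k$ channels and the receiver listens on at most $k$ channels. A packet is either a *data packet*, whose content is of no use to the protocol, or a *control packet* carrying $B\ge1$ bits. It is *delivered* if its channel is open and the receiver listens there. The *transcript* lists the slot, channel and content (the label "data" or a $B$-bit string) of each delivery.

In the default *acknowledged model*, both devices observe the transcript and nothing else. In the *sensing model* there is no feedback link: the receiver observes the transcript, and the transmitter observes only $g_t(f)$ on the channels it uses. Some information must reach the transmitter. Otherwise, opening only its $k$ least-used channels would cost the link $(1-1/\rho)kT$ packets.

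### B. The Joint Hopping Problem

The devices have independent private random tapes $X$ and $Y$. The protocol is public. It may depend on $n,k,B,T$ and a bound on the jammer's memory. If $r_t$ data packets are delivered in slot $t$, the regret is
$$R(T)=\max_{|K|=k}\ \mathbb E\sum_{t=1}^T\big(g_t(K)-r_t\big).$$
This is external pseudo-regret, as in [1], applied to the pair. For example, if at most $k_j$ channels are closed per slot, the expected throughput is at least $k(1-k_j/n)T-R(T)$.

Logarithms are binary unless written $\ln$, and asymptotic notation hides universal constants. We use
$$b=B+\log\rho,\qquad \lambda=\lceil\log(4nT)\rceil,\qquad \Gamma(x)=\rho x+\rho^2\min\{x,k\}.$$

### C. The Regimes of the Environment

The *symbol* at position $(t,f)$ records what the transmitter sends there, if anything, and whether the receiver listens. There are at most $2^{B+2}$ symbols. The jammer fixes $g_t$ and then sees all symbols of slot $t$, including those of undelivered packets. It knows the protocol and has unlimited computing power.

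*1) $S$-bit jammer:* It has $2^S$ states, and $g_t$ is a function of $t$ and the current state. It reads the symbols of a slot in channel order. Each new state is an arbitrary function of the position, the old state and the symbol. The case $S=0$ is the oblivious jammer. We put $N=1+S/b$.

*2) $m$-memory-bounded jammer [1], [20]:* Here $g_t$ is an arbitrary function of $t$ and the symbols of the preceding $m\ge1$ slots.

Both classes include random mixtures of their members. They therefore contain the stochastic, mixed and contaminated regimes of [1], whenever the attacker in those regimes obeys the memory bound. For upper bounds it suffices to treat deterministic jammers and average.

*3) Stochastic regime:* The vectors $g_t$ are i.i.d. We label the channels, for the analysis only, so that their means satisfy $\mu_1\ge\dots\ge\mu_k>\mu_{k+1}\ge\dots\ge\mu_n$. We set $\Delta_f=\mu_k-\mu_f$ for $f>k$.

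## IV. The Reinforced Uncoordinated Frequency Hopping Protocol

Let BASE be the algorithm of [9] for choosing $k$ of $n$ arms. By [9, Theorem 3], for $k\le n/2$ its pseudo-regret over at most $T$ rounds is $O(\sqrt{knT})$ against every adaptive adversary. In the stochastic regime it is
$$O\Big(\sum_{f>k}\frac{\log T+\log^2n}{\Delta_f}\Big).\tag{1}$$
Two copies of BASE with the same random tape choose the same channels and see the same gains, so they stay synchronized. Our protocol obtains this tape from a handshake.

**Algorithm 1: Reinforced UFH**

**Set:** $H=2S+B+3\lambda$, $M=\lceil H/b\rceil$, and
$$\varphi(j)=\min\Big\{\rho^{-1/2},\ \frac1{4\rho}+\frac{kj}{4M}\Big\}.$$

**Handshake:** Start with zero credit, and repeat steps 1–4 in each slot until the credit is at least $H$.

1. Both devices compute a *pilot set* $U_t$ of $k$ channels from the transcript. Deliveries on $U_t$ are *pilot deliveries*, and the others are *scout deliveries*. Let $c_t(f)$ count the earlier scout deliveries on $f$.
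2. Each device tosses a private fair coin. On heads it uses $U_t$. On tails it marks each $f\notin U_t$ independently with probability $\varphi(c_t(f))$. It uses the marked channels, keeping the first $k$ if there are more.
3. Every packet sent is a control packet with fresh uniform bits.
4. Each pilot delivery earns credit $B$, and each scout delivery earns credit $b$.

**Data stage:** Both devices look up the handshake transcript in a fixed public table of tapes. They run BASE with that tape and use only data packets.

The pilot set consists of the $k$ channels with the largest indices $\hat\mu+\sqrt{2\ln(nT)/s}$, with a fixed rule for ties. Here $s$ counts the earlier slots in which the channel was a pilot, and $\hat\mu$ is its delivery rate in those slots. The index is infinite if $s=0$. The table is constructed in Section VI.

Uniform hopping would lose about $\rho^2$ packets per delivery. The growth of $\varphi$ draws both devices toward channels that are often open, which reduces this to $O(\rho)$ after an initial cost. The cap $\rho^{-1/2}$ ensures that the position of each scout delivery supplies $\log\rho$ random bits. The pilots make the handshake cheap on stochastic channels.

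## V. Performance Results in Different Regimes

### A. Jammers with Bounded Storage

Let $R^*_S$ be the minimax regret against $S$-bit jammers.

**Theorem 1.** *For every $T$, Algorithm 1 has $R(T)=O(\sqrt{knT}+\Gamma(N))$ against all $S$-bit jammers. If $T\ge\rho^2N$, then*
$$R_S^*=\Theta\big(\sqrt{knT}+\rho N+\rho^2\min\{N,k\}\big).$$
*If $k=1$, then for every $T$,*
$$R_S^*=\Theta\Big(\min\Big\{T,\ \sqrt{nT}+n^2+\frac{nS}{B+\log n}\Big\}\Big).$$

For fixed $n,k,B$, regret $O(\sqrt T)$ is thus possible exactly when $S=O(\sqrt T)$. Sublinear regret is possible exactly when $S=o(T)$.

### B. Jammers with Bounded Recall

**Theorem 2.** *Let $T\ge\max\{\rho^2,m\}$. The minimax regret against $m$-memory-bounded jammers is*
$$\Omega\big(\sqrt{knT}+\rho^2+km\big)\quad\text{and}\quad O\big(\sqrt{knT}+k\rho^2+km\lambda^2\log\rho\big).$$

These bounds match up to logarithms if $k=1$ or $T\ge\rho^3$. A window of $m$ slots takes $\Theta(kmb)$ bits. By Theorem 1, a jammer that uses this space freely forces regret $\Omega(nm)$ at long horizons.

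### C. Stochastic Regime

**Theorem 3.** *With the same parameters and table as in Theorem 1, Algorithm 1 satisfies, in the stochastic regime,*
$$R(T)=O\Big(\sum_{f>k}\frac{\log T+\log^2n}{\Delta_f}+\frac SB\Big).$$

Let $\mathcal E_0$ be the environment in which channels $1,\dots,k$ are independently open with probability $1/2$ and all others are closed.

**Theorem 4.** *If a protocol has regret at most $kT/3$ against all $S$-bit jammers, then its regret in $\mathcal E_0$ is at least*
$$\frac1{200}\min\Big\{\Big\lfloor\frac S{B+\lambda+1}\Big\rfloor,\ \rho\sqrt{kT}\Big\}.$$

The term $S/B$ is therefore of the right order when $B\ge\lambda$ and $S/B\le\rho\sqrt{kT}$. In particular, the devices cannot wait for evidence of an attack before paying for protection.

### D. Links without Feedback

**Theorem 5.** *In the sensing model, let $B\ge\log(nT)$ and $T\ge\rho^2N$. The minimax regret against $S$-bit jammers is*
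$$\Omega\big(\sqrt{knT}+\rho N\big)\quad\text{and}\quad O\big(\sqrt{knT}+\rho N\log\rho\big).$$

## VI. Proofs of Regrets in Different Regimes

For a fixed comparator $K$, the *cost* of a stage is the sum of $g_t(K)$ over its slots. It bounds the regret of that stage. All stages are cut off at slot $T$.

### A. Bounded Storage: The Upper Bound

**Lemma 6.** *Let $\omega$ be a random tape, let $x$ range over a finite set of keys, and let $I$ be a finite set. For $i\in I$, suppose that $0\le P_i(x)\le2^{-H}$, $\sum_xP_i(x)\le1$ and $|F_i(x,\omega)|\le kT$. If $2^H\ge2(kT)^2\log(2|I|)$, then there is a table $(\omega_x)$ such that, for all $i$,*
$$\sum_xP_i(x)F_i(x,\omega_x)\le\sum_xP_i(x)\,\mathbb EF_i(x,\omega)+1.$$

*Proof.* Draw the $\omega_x$ independently. Since $\sum_xP_i(x)^2\le2^{-H}$, Hoeffding's inequality bounds the failure probability for one $i$ by $\exp(-2^H/(2k^2T^2))<1/|I|$. Take a union bound. ∎

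Counting output and transition tables, the logarithm of the number of deterministic $S$-bit jammers is at most
$$nT2^S+SnT2^{S+B+2}\le nT2^{2S+B+2}.$$
If $I$ consists of all pairs of a jammer and a comparator, then $\log(2|I|)\le nT2^{2S+B+3}$. Thus $H=2S+B+3\lambda$ satisfies the condition of Lemma 6.

**Lemma 7.** *Run the handshake with any target $H\ge1$, against any jammer, of any memory. Each completed transcript has probability at most $2^{-H}$. The expected cost is $O(\Gamma(M)+k)$.*

*Proof.* Condition on the past and on the two coins of a slot. A specified scout delivery requires two marks and a specified content, which has probability at most $\rho^{-1}2^{-B}=2^{-b}$. A specified pilot delivery requires a specified content, which has probability $2^{-B}$. These requirements are independent across channels. Multiplying over slots proves the first claim.

Let $\tau$ be the last slot of the handshake. An open pilot channel yields a delivery exactly when both coins are heads. There are at most $H/B+k$ pilot deliveries, so
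$$\mathbb E\sum_{t\le\tau}g_t(U_t)\le4(H/B+k).\tag{2}$$
Also $H/B\le M(1+\log\rho)\le\rho M$.

During the handshake $\sum_fc_t(f)<M$, so the marking probabilities $\varphi_t(f)=\varphi(c_t(f))$ sum to at most $k/2$. By Markov's inequality, a marked channel is kept with probability at least $1/2$. Each device therefore uses $f\notin U_t$ with probability at least $\varphi_t(f)/4$. If $\delta_{t,f}$ indicates a scout delivery, then
$$\mathbb E\sum_{t\le\tau}g_t(K\setminus U_t)\le16\,\mathbb E\sum_{t\le\tau}\sum_{f\in K}\frac{\delta_{t,f}}{\varphi_t(f)^2}.\tag{3}$$

Reveal the marks of each slot in channel order. Whether $f$ is used depends only on the coins and the marks up to $f$. All scout deliveries after the $M$-th occur in the same slot as the $M$-th. Given everything revealed up to the $M$-th, each later channel yields a scout delivery with probability at most $\varphi_t(f)^2$. These later deliveries contribute at most $k$ to the last expectation in (3).

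The first $M$ scout deliveries contribute at most $16\rho^2M$, because $\varphi\ge1/(4\rho)$. The $(j+1)$-th one on a given channel has weight $\varphi(j)^{-2}$, so they also contribute at most
$$\rho M+k\sum_{j\ge0}\Big(\frac1{4\rho}+\frac{kj}{4M}\Big)^{-2}\le17\rho M+16\rho^2k.$$
Combining the smaller of these two bounds with (2) proves the lemma. ∎

*Proof of the upper bound in Theorem 1.* Apply Lemma 6 with completed transcripts as keys. Let $P_i(x)$ be the probability of transcript $x$. Let $F_i(x,\omega)$ be the conditional expected regret of the data stage with tape $\omega$. The resulting table makes the regret of the data stage at most one more than with a fresh tape. That regret is therefore $O(\sqrt{knT})$.

We have $M=O(N+\lambda/\log\rho)$, and $\Gamma$ is increasing and subadditive. Moreover, $\Gamma(\lambda/\log\rho)\le2\rho^2\lambda/\log\rho$. This is $O(\rho^2)$ if $\rho\ge(nT)^{1/8}$ and $O(\sqrt{nT})$ otherwise. Since $\rho^2\le\Gamma(N)$ and $k\le\sqrt{knT}$, Lemma 7 finishes the proof. The bound $R(T)\le kT$ is trivial. ∎

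### B. Bounded Storage: The Lower Bound

We will use the following *independence property*. Suppose a deterministic jammer records the symbols at a set of positions containing all open ones, and chooses the open and recorded positions from its earlier record. Then $X$ and $Y$ are independent given the record. Indeed, the record determines what each device observes for any given actions of its own. Producing the record is therefore the conjunction of a condition on $X$ and a condition on $Y$.

Such a record is too long to give the tight bound. Our main jammers store only deliveries, and conditioning on these alone does correlate the devices. We handle this by discarding the information carried by failed attempts.

For a transcript $\pi$, simulate each device separately, feeding it the deliveries of $\pi$ as its observations. Let $\mathcal X(\pi)$ be the event that the transmitter sends every packet listed in $\pi$. Let $\mathcal Y(\pi)$ be the event that the receiver listens at every listed position. Put
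$$v(\pi)=\mathbb P(\mathcal X(\pi))\,\mathbb P(\mathcal Y(\pi)).$$
For $t$ later than all deliveries in $\pi$, let $p(f)$ be the probability that the simulated transmitter uses $f$ in slot $t$, given $\mathcal X(\pi)$. Define $q(f)$ in the same way for the receiver, and use zero if the conditioning event is null. These quantities depend on $(t,\pi)$, and each sums over $f$ to at most $k$.

**Lemma 8.** *Suppose that sets $O_t(\pi)$ satisfy $\sum_{f\in O_t(\pi)}p(f)q(f)\le z$. Call a transcript admissible if its deliveries lie in distinct slots $t\le L$, each on a channel of $O_t(\pi_{<t})$. Then the sum of $v(\pi)$ over admissible transcripts with $j$ deliveries is at most $(eLz/j)^j$.*

*Proof.* Append to $\pi$ a delivery at $(t,f)$ and sum $v$ over its possible contents. The result is $v(\pi)p(f)q(f)$. For a fixed set of $j$ slots, induction gives a total of at most $z^j$. There are $\binom Lj\le(eL/j)^j$ such sets. ∎

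If the first $j$ deliveries of the actual run form $\pi$, then both $\mathcal X(\pi)$ and $\mathcal Y(\pi)$ occur. We also need a memory estimate. The number of lists of at most $j$ deliveries among at most $\rho^2j$ positions is at most
$$(e\rho^2)^j\,2^{(B+1)j}\le2^{3bj}.\tag{4}$$

*Proof of the lower bound in Theorem 1.* It suffices to force each term separately. Steps 2 and 3 assume $\rho\ge200$, and Step 4 treats smaller $\rho$.

*Step 1: Learning the channels.* We include this standard argument to cover all parameters. Let $\varepsilon=\min\{1,\sqrt{\rho/T}\}/32$. Declare each channel *good* independently with probability $1/\rho$. Gains are independent, with mean $1/2+\varepsilon$ on good channels and $1/2$ on the others.

Let $Z$ be the number of good channels. Give each one an independent uniform color out of $k$. Counting the colors that appear shows $\mathbb E\min\{k,Z\}\ge(1-1/e)k$.

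Let $u_f$ and $u'_f$ be the expected numbers of transmissions on $f$, given that $f$ is bad and good respectively. Then
$$\sum_f\big((1-1/\rho)u_f+u_f'/\rho\big)\le kT,\qquad\text{so}\quad\sum_fu_f\le2kT.$$
Observations depend on gains only at positions used by the transmitter. The chain rule for relative entropy and Pinsker's inequality give $u'_f-u_f\le\varepsilon T\sqrt{2u_f}$. Hence
$$\frac1\rho\sum_fu_f'\le\frac{kT+2\varepsilon T\sqrt{nkT}}{\rho}\le\frac9{16}kT.$$
The average regret is at least $(1-1/e-9/16)\varepsilon kT=\Omega(\min\{kT,\sqrt{knT}\})$. This bound also absorbs additive constants in the remaining steps.

*Step 2: Finding each other.* Take $k$ disjoint blocks of $\nu=\lfloor\rho\rfloor$ channels. Choose a uniform hidden channel independently in each block, and let $K$ be the set of these channels. Put
$$j=1+\min\{\lfloor S/(3b)\rfloor,\lfloor k/4\rfloor\},\qquad\ell=\lfloor\nu^2/180\rfloor,\qquad L=j\ell.$$
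Then $j\ge\min\{N,k\}/4$ and $L\le\rho^2N\le T$.

Consider a slot $t\le L$ preceded by fewer than $j$ deliveries. Call a block *available* if it has had no delivery and has been selected fewer than $\ell$ times. At most $2(j-1)\le k/2$ blocks are unavailable. The jammer selects the available block with the least sum of $p+q$, which is at most $4$.

Let $O_t$ contain the channels of this block with $p+q\le32/\nu$. It omits at most an eighth of the block. Since $pq\le(p+q)^2/4$, we have $\sum_{O_t}pq\le32/\nu$. The jammer opens only $K\cap O_t$.

The set $O_t$ depends only on $t$ and the transcript. The jammer stores the slots and contents of the first $j-1$ deliveries, ignores later ones, and closes everything after slot $L$. This needs one state if $j=1$, and at most $2^S$ states otherwise, by (4).

An admissible transcript uses $j$ different blocks, so its channels all lie in $K$ with probability $\nu^{-j}$. By Lemma 8, the probability of $j$ deliveries is at most $(32e\ell/\nu^2)^j\le1/2$. Let $\sigma$ be the slot of the $j$-th delivery, or $L$ if there is none. Then $\mathbb E\sigma\ge L/2$.

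Call a slot $t\le\sigma$ *empty* if nothing is opened in it. To count empty slots in block $i$, consider the coupled run in which the hidden channel of that block is never opened. Let $h_i$ count the selections of block $i$ in that run, up to its own stopping time. That run is independent of the hidden channel of block $i$. In expectation, at most $\mathbb Eh_i/8$ of these selections omit the hidden channel from $O_t$.

The two runs agree until a delivery occurs in block $i$, and the true run does not select that block again before stopping. So $\mathbb Eh_i/8$ also bounds the expected number of empty slots of block $i$ in the true run. If block $i$ has no delivery by $\sigma$, then $h_i$ equals its true number of selections. Otherwise $h_i\le\ell$. Thus $\sum_ih_i\le L+j\ell=2L$, and at most $L/4$ slots are empty in expectation.

Only channels of $K$ are ever open, so no slot has negative regret against $K$. The average regret is at least
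$$L/2-L/4-j=j(\ell/4-1)=\Omega(\rho^2\min\{N,k\}).$$
Some fixed $K$ attains this average. For $k=1$ and arbitrary $T$, replacing $\ell$ by $\min\{\ell,T\}$ gives $\Omega(\min\{T,n^2\})$.

*Step 3: Outgrowing the memory.* Let $j=\lfloor S/(3b)\rfloor$. If $j=0$, then $N<4$ and Step 2 suffices. Otherwise $j\ge N/7$.

For $L=\lfloor\rho^2j/6\rfloor$ slots, open the single channel that minimizes $p+q$. It has $pq\le\rho^{-2}$. Close everything after the $j$-th delivery or after slot $L$. The channel of each delivery is determined by the earlier transcript. By (4), the lists of fewer than $j$ deliveries and one halting state fit in $S$ bits.

By Lemma 8, the $j$-th delivery occurs with probability at most $1/2$. At least $L/2$ positions are therefore open in expectation, and a uniformly random $K$ collects a $1/\rho$ fraction of them. The pair collects at most $j$. The regret is at least $L/(2\rho)-j\ge j(\rho/24-1)=\Omega(\rho N)$.

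For $k=1$ and arbitrary $T$, Step 1 lets us assume $T\ge n$. Replace $j$ by $\min\{j,\lfloor T/n\rfloor\}$, take $L=\lfloor nj/12\rfloor$, and open *all* channels with $p+q\le4/n$. At least $n/2$ channels are open, and their values $pq$ sum to at most $2/n$. There is at most one delivery per slot, and (4) applies to the $nL$ positions. The same argument gives regret at least $L/4-j\ge j(n/96-1)=\Omega(\min\{T,nN\})$.

*Step 4: The case $\rho<200$.* Now $\Gamma(N)=O(N)$. For $L=\min\{T,\lfloor S/(B+2)\rfloor\}$ slots, open one channel and record its symbol. Choose the channel that minimizes the sum of the two devices' probabilities of using it, given the record. Afterwards close everything.

By the independence property, the pair gains at most $L/\rho^2$ in expectation. A random comparator gains $L/\rho$. The regret is at least $L/(2\rho)$, which together with Step 1 is $\Omega(\min\{T,N\})$. ∎

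### C. Bounded Recall

We need a version of the scouting rule for a single decision maker. In *probing* with target $Q$ and rate $\varepsilon\le1$, each channel is marked independently in each slot with probability $\varepsilon\psi(c(f))$, where
$$\psi(j)=\min\Big\{1,\ \frac1{4\rho}+\frac{kj}{4Q}\Big\}.$$
The first $k$ marked channels are used. A *hit* is the use of an open channel, and $c(f)$ counts the earlier hits on $f$. Probing stops once there are at least $Q$ hits.

**Lemma 9.** *The marking probabilities in a slot sum to at most $\varepsilon k/2$. Against any jammer, the expected cost of probing is $O((n+Q\log\rho)/\varepsilon)$.*

*Proof.* The first claim follows from $\sum_fc(f)<Q$. Channel $f$ is therefore used with probability at least $\varepsilon\psi(c(f))/2$. As in (3), the expected cost is at most $2/\varepsilon$ times the expected sum of $1/\psi$ over the hits on $K$. Hits with $\psi=1$ contribute at most $Q+k$. By comparison with an integral, the others contribute at most $4\rho+(4Q/k)\ln(4\rho)$ per channel. ∎

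Collected bits may be correlated with the finishing time and with the jammer's memory. The next lemma removes this correlation. A *configuration* consists of the current slot and everything the jammer remembers.

**Lemma 10.** *Two stages are run in succession from a fixed configuration, and the second depends on the first only through the configuration between them. A stage that finishes ends in one of at most $V$ configurations and outputs $a$ bits, with $a$ even. From any starting configuration, each output has probability at most $2^{-a}$.*

*Let $\kappa$ be the first $a/2$ bits of the product of the two outputs in $\mathbb F_{2^a}$. On the event that both stages finish, replacing $\kappa$ by fresh uniform bits changes its joint law with the final configuration by at most $V^22^{-a/4}$ in $\ell_1$ distance.*

*Proof.* Fix the two ending configurations. Their joint probability with outputs $x,y$ has the form $\alpha(x)\beta(y)$, where $\|\alpha\|_2,\|\beta\|_2\le2^{-a/2}$. For a nonzero $\mathbb F_2$-linear functional $\chi$, the matrix $((-1)^{\chi(xy)})_{x,y}$ has orthogonal rows and norm $2^{a/2}$. Each nontrivial Fourier coefficient of the resulting measure on $\kappa$ is thus at most $2^{-a/2}$ in absolute value.

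By Parseval and Cauchy–Schwarz, this measure is within $2^{a/4}2^{-a/2}$ of the uniform measure of equal mass. Sum over the $V^2$ pairs of configurations. ∎

Taking the first $a$ delivered bits of fresh random packets meets the output condition, because a packet's content is independent of whether it is delivered.

*Proof of Theorem 2.* For the lower bound, Theorem 1 with $S=0$ gives the first two terms. During the first $m$ slots the jammer knows all earlier symbols. Let $p,q$ now be the devices' usage probabilities given those symbols. Among channels $1,\dots,2k$, open those with $p+q\le6/5$. There are at least $k/3$ of them.

By the independence property, each open channel gives the pair at most $9/25$ in expectation. It gives $1/2$ to a random $k$-subset of these $2k$ channels. Closing everything after slot $m$ yields regret $\Omega(km)$.

For the upper bound, say that the pair is at *level $w$* if it has been silent for the last $m$ slots and shares $4w\lambda$ uniform bits independent of the current slot number. Silence means neither sending nor listening. At such a time the configuration is just the slot number, so $V\le T$ in Lemma 10. We first treat the outputs of that lemma as exactly uniform.

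*Initial level.* Let $w_0=\max\{2\lambda,\lceil n/\lambda\rceil\}$ and $a=8w_0\lambda$. Run two independent handshakes with target $ab$, each followed by $m$ silent slots. Each delivers at least $a$ packets, so Lemma 10 brings the pair to level $w_0$. Since $a=O(n+\lambda^2)$, Lemma 7 bounds the expected cost by $O(k\rho^2+\rho\lambda^2+km)$.

*Tables.* From now on both devices use the same channels. Each packet is either data or a control packet with one random bit padded by zeros. At most $(3mn+1)^w\le2^{w\lambda}$ windows of $m$ slots contain $w$ or fewer packets.

Let $I$ consist of all triples of a comparator, a starting slot, and a jammer restricted to these windows. Then $\log(2|I|)\le3nT2^{w\lambda}$. Since $w\ge3$, Lemma 6 applies with uniform keys of $2w\lambda$ bits.

*Doubling.* Suppose $w_0\le w<km$. Consider joint probing with $Q=16w\lambda$ and $\varepsilon=w/(4km)$. A shared tape supplies the marks, and each packet carries a fresh private bit. Define the *penalized cost* to be $kT$ if some window ever contains more than $w$ packets, and the cost otherwise. It bounds the cost, and it depends on the jammer only through its restriction above.

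With a fresh tape, the number $Z$ of marks in a given window satisfies $\mathbb E8^Z\le e^{7w/8}$. Hence $\mathbb P(Z>w)\le2^{-w}$, and the penalty adds at most $kT^22^{-w}\le1$ in expectation. By Lemmas 6 and 9, some table achieves expected cost
$$O\big((n+w\lambda\log\rho)\,km/w\big)=O(km\lambda\log\rho).$$
Run this procedure twice, once with each half of the current key, and follow each run by $m$ silent slots. Lemma 10 gives $8w\lambda$ new bits, so the pair reaches level $2w$. The old key is discarded.

*Data stage.* After at most $\lambda$ doublings, $w\ge km$. Every window now contains at most $w$ packets. Lemma 6 gives a table with which BASE has regret $O(\sqrt{knT})$ from every starting slot.

Finally, replace the outputs of Lemma 10 by uniform strings one at a time. There are at most $\lambda+1$ replacements, each with $a\ge48\lambda$. Each changes the expected regret by at most $kT\cdot T^22^{-12\lambda}$, so the total change is below $1$. Summing the costs and using $\rho\lambda^2\le\rho^2+\lambda^4=O(\rho^2+\sqrt{nT})$ proves the theorem. ∎

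### D. Stochastic Regime

*Proof of Theorem 3.* The environment is a mixture of oblivious jammers, so the table adds at most $1$ to the regret of BASE with a fresh tape. The gains after the stopping time $\tau$ are still i.i.d. Thus (1) bounds the data stage.

Let $K^*=\{1,\dots,k\}$ and $\mu(U)=\sum_{f\in U}\mu_f$. By (2), the expected cost of the handshake is at most
$$\mathbb E\sum_{t\le\tau}\big(\mu(K^*)-\mu(U_t)\big)+4(H/B+k).$$
We bound the sum by the exchange argument of [21]. The pilot observations of channel $f$ are i.i.d. with mean $\mu_f/4$. Except with probability $2(nT)^{-3}$, every empirical mean is within its confidence radius of the true one.

On that event, match each $f\in U_t\setminus K^*$ with a distinct $f'\in K^*\setminus U_t$. If $f$ has been a pilot $s\ge1$ times, comparing indices gives
$$\Delta_f\le\mu_{f'}-\mu_f\le8\sqrt{2\ln(nT)/s}.$$
Hence $s\le128\ln(nT)/\Delta_f^2$. Summing over $s$, channel $f$ contributes $O(\log(nT)/\Delta_f)$. The result follows from $H/B=O(S/B+\lambda)$ and $k\le\sum_{f>k}1/\Delta_f$. ∎

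*Proof of Theorem 4.* Let $M_0=\lfloor S/(B+\lambda+1)\rfloor$. Suppose the regret $R_0$ in $\mathcal E_0$ is less than $\min\{M_0,\rho\sqrt{kT}\}/200$. Write $\xi$ for the gain array of $\mathcal E_0$.

Call a symbol *usual* if it is "data, listening" on a channel $f\le k$, or "nothing, not listening" on a channel $f>k$. Let $D$ count the unusual symbols on channels $f\le k$. Then $\mathbb ED=2R_0$. Each device uses channels $f>k$ at most $D$ times, so there are at most $3D$ unusual symbols in all.

Let $p_t(f),q_t(f)$ be the usage probabilities in $\mathcal E_0$, given $\xi_{<t}$ and all earlier symbols. By averaging, some $k$-set $K\subseteq\{k+1,\dots,n\}$ satisfies
$$\mathbb E\sum_t\sum_{f\in K}\big(p_t(f)+q_t(f)\big)\le\frac{k}{n-k}\,4R_0\le\frac{\sqrt{kT}}{25}.$$
Call a position $(t,f)$ with $f\in K$ *neglected* if $p_t(f)+q_t(f)\le(kT)^{-1/2}$. In expectation, at most $kT/25$ positions on $K$ are not neglected. By the independence property and $pq\le(p+q)^2/4$, the expected number of neglected positions used by both devices is at most $1/100$.

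The jammer draws $\xi$ in advance, imitates $\mathcal E_0$, and also opens the neglected positions. It stores the list of unusual symbols, which determines the entire symbol history. It halts when it reads the $M_0$-th unusual symbol or when both devices use a neglected position. From the next slot on, it closes everything. This requires at most $(1+nT2^{B+2})^{M_0}\le2^S$ states.

Let $\sigma$ be the halting slot, or $T$ if there is none. Through slot $\sigma$, the symbols agree with those of the coupled run in $\mathcal E_0$. The halting probability is at most $6R_0/M_0+1/100\le1/25$, so $\mathbb E\sigma\ge24T/25$.

In expectation, $K$ gains at least $k\mathbb E\sigma-kT/25$. Since $\sigma$ is a stopping time, the pair gains at most $k\mathbb E\sigma/2+1/100$. The regret is at least $11kT/25-1/100>kT/3$, a contradiction. ∎

### E. Links without Feedback

*Proof of Theorem 5.* Steps 1 and 4 of Section VI-B apply unchanged. In Step 3, the gains are functions of the earlier transcript. We can therefore feed the simulated transmitter its sensing results, defining $p$ and the open channel by induction on $t$. Lemma 8 remains valid. If $j=0$ in that step, then $\rho N=O(\sqrt{knT})$. This proves the lower bound.

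For the upper bound, take $H$ as in Algorithm 1 and put $M=\lceil H/B\rceil=O(N)$. Assign distinct points of $\mathbb F_{2^B}$ to the $nT$ positions. The transmitter privately draws a uniform polynomial $\kappa$ of degree less than $M$. The table entry for $\kappa$ contains a tape for BASE and a sequence of $k$-sets $W_1,\dots,W_T$. The protocol has three stages.

1. The transmitter probes with private marks, rate $1$ and target $Q=\lceil2\rho(M+\ln(kT))\rceil$. Each packet carries the value of $\kappa$ at its position. The receiver listens on fresh uniform $k$-sets until it has $M$ values. It then interpolates $\kappa$ and listens on $W_t$.
2. After probing, the transmitter sends data on $W_t$ until it senses that one of these channels is open.
3. The transmitter starts BASE in the next slot. The receiver starts BASE in the slot after its first data packet.

If the receiver decodes by the end of stage 1, both devices start BASE together and observe the same gains. By Lemma 6, at an additive cost of $1$ we may analyze a fresh tape with independent uniform sets $W_t$.

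Suppose the transmitter has $h$ hits in a slot before decoding. The number $Z$ of deliveries is hypergeometric. Comparison with sampling with replacement [22, Theorem 4] gives
$$\mathbb Ee^{-Z}\le\big(1-(1-e^{-1})/\rho\big)^h\le e^{-h/(2\rho)}.$$
The running product of $e^{-Z+h/(2\rho)}$ is thus a supermartingale. Stage 1 ends without decoding with probability at most $e^{M-Q/(2\rho)}\le1/(kT)$, which adds at most $1$ to the regret.

By Lemma 9, stage 1 has expected cost $O(n+Q\log\rho)$. A slot of stage 2 with $g_t(K)=x$ ends that stage with probability at least $1-e^{-x/\rho}\ge x/(\rho+k)$. So stage 2 has expected cost at most $\rho+k$. The total regret is
$$O\big(\sqrt{knT}+n+\rho\log\rho\,(N+\log(kT))\big).$$
Since $T\ge\rho^2$, both $n$ and $\rho\log\rho\log(kT)$ are $O(\sqrt{knT})$. ∎

## VII. A Computationally Efficient Implementation

The table of Lemma 6 is large and is obtained by a probabilistic argument. In the acknowledged model, an explicit generator can replace it at some additional regret. We count a private coin toss of prescribed bias as one operation.

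**Theorem 11.** *Suppose a semi-bandit algorithm runs in time polynomial in $nT$, uses fair random bits and $s\ge n+\lambda$ bits of memory, and has regret at most $R_1$ against adaptive adversaries over every horizon up to $T$. Then there is an explicit protocol, running in time polynomial in $n,T,S,B$, whose regret against $S$-bit jammers is at most*
$$R_1+O\big(k\rho^2+\rho(S+s)\lambda/B\big).$$
*The constant may depend on the degree of the algorithm's running time.*

*Proof.* Nisan's generator [19] fools read-once branching programs of width $W$ and length $L$ with error $\delta$. It uses a seed of $O(\log L\cdot\log(LW/\delta))$ bits and runs in time polynomial in $L$ and the seed length.

Fix a comparator and a starting configuration. The algorithm, the jammer and a regret counter form such a program, with $W=2^{S+O(s)}$ and $L$ polynomial in $nT$. Take $\delta=1/(2kT)$. A uniform seed of $d=O((S+s)\lambda)$ bits then changes the expected regret by at most $1$.

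Let $a=2d+8S+16\lambda$. Run two handshakes with target $\lceil a/B\rceil b$, so that each delivers at least $a$ random bits. Lemma 10 with $V=T2^S$ supplies the seed and changes the regret by less than $1$. Lemma 7 bounds the cost of the handshakes. ∎

For an algorithm with $s=\tilde O(n)$, the added regret is $\tilde O(k\rho^2+\rho S/B)$. This is within logarithmic factors of the bound in Theorem 1 when $k=1$ or $T\ge\rho^3$.

## VIII. Conclusion and Future Works

Two devices with no shared secret can approach the throughput of the best channels while a jammer watches all their actions. The missing secret costs an additive term, which we have determined up to constants as a function of the jammer's memory. Part of this cost must be paid even when no jammer is present.

Several questions remain. For $k>1$, the lower bound of Theorem 1 assumes $T\ge\rho^2N$. Theorem 2 leaves logarithmic gaps, as well as a gap between $\rho^2$ and $k\rho^2$ at short horizons. Our protocols need the horizon and an upper bound on the jammer's memory. We have also assumed that the jammer cannot forge packets or block an acknowledgment separately from its packet.

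## References

[1] P. Zhou and T. Jiang, "Towards optimal adaptive wireless communications in unknown environments," arXiv:1505.06608, 2015.

[2] M. Strasser, C. Pöpper, S. Čapkun and M. Čagalj, "Jamming-resistant key establishment using uncoordinated frequency hopping," *IEEE Symp. Security and Privacy*, 2008.

[3] Q. Wang, P. Xu, K. Ren and X.-Y. Li, "Towards optimal adaptive UFH-based anti-jamming wireless communication," *IEEE J. Sel. Areas Commun.*, 2012.

[4] Q. Wang, K. Ren and P. Ning, "Anti-jamming communication in cognitive radio networks with unknown channel statistics," *IEEE ICNP*, 2011.

[5] D. Meier, Y. A. Pignolet, S. Schmid and R. Wattenhofer, "Speed dating despite jammers," *DCOSS*, 2009.

[6] Y. Emek and R. Wattenhofer, "Frequency hopping against a powerful adversary," *DISC*, 2013.

[7] J.-Y. Audibert, S. Bubeck and G. Lugosi, "Regret in online combinatorial optimization," *Math. Oper. Res.*, 2014.

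[8] T. Lattimore, B. Kveton, S. Li and C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," *NeurIPS*, 2018.

[9] J. Zimmert, H. Luo and C.-Y. Wei, "Beating stochastic and adversarial semi-bandits optimally and simultaneously," *ICML*, 2019.

[10] S. Bubeck, Y. Li, Y. Peres and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," *COLT*, 2020.

[11] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[12] O. Gossner and T. Tomala, "Secret correlation in repeated games with imperfect monitoring," *Math. Oper. Res.*, 2007.

[13] G. Bavly and A. Neyman, "Online concealed correlation and bounded rationality," *Games Econ. Behav.*, 2014.

[14] U. Maurer, "Conditionally-perfect secrecy and a provably-secure randomized cipher," *J. Cryptology*, 1992.

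[15] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, 1978.

[16] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, 1991.

[17] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[18] J. Kamp, A. Rao, S. Vadhan and D. Zuckerman, "Deterministic extractors for small-space sources," *STOC*, 2006.

[19] N. Nisan, "Pseudorandom generators for space-bounded computation," *Combinatorica*, 1992.

[20] R. Arora, O. Dekel and A. Tewari, "Online bandit learning against an adaptive adversary: From regret to policy regret," *ICML*, 2012.

[21] B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi and B. Eriksson, "Matroid bandits: Fast combinatorial optimization with learning," *UAI*, 2014.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
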